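# High-Breakdown Regression in Proportional Dimension: Exact Scale, Efficiency and Maximum Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-breakdown regression estimators are tuned by formulas derived for a fixed number of predictors $p$. This paper determines their behavior when $p/n\to\kappa$. For Gaussian predictors and an arbitrary error law, we show that the set of all residual distributions attainable at a given estimation error converges to a deterministic convex set. Its support function is an explicit variational formula of Parisi type. No convexity, replica symmetry or moment condition is assumed. We obtain the limiting scale and a variational characterization of the error of the global $S$-, $MM$- and $\tau$-estimators for every $\kappa$ below the exact-fit threshold $1-\delta$. For the $S$- and $\tau$-estimators we also obtain the worst-case error under outliers and high-leverage points. Under normal errors, the estimated scale vanishes at an explicit exponential rate as $\kappa\uparrow1-\delta$, and the efficiency tends to zero whatever its nominal value.

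## I. Introduction

The $S$-, $MM$- and $\tau$-estimators [2]–[4] resist high-leverage points because their losses are bounded. For fixed $p$, the last two can also be tuned to high normal efficiency. Mozafari-Majd and Koivunen [1] carry this combination over to sparse models. They show that, for fixed $p$, their adaptive $\tau$-Lasso behaves like the $\tau$-estimator fitted to the active predictors. They caution that a biased $M$-scale may destroy the efficiency in high dimensions, and they leave this effect unquantified.

The difficulty is already present for the unpenalized estimator. Once $p$ is proportional to $n$, the fit can reshape the whole residual distribution, and a non-convex criterion exploits that freedom. We therefore ask which residual distributions a linear fit can produce. The answer applies to all criteria based on the residual distribution at once.

The main contributions are as follows.

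- The attainable residual distributions are characterized exactly for every $\kappa$ (Theorem 1).
- The limiting scale and error of the $S$-, $MM$- and $\tau$-estimators are derived for all $\kappa<1-\delta$ (Theorem 2).
- The loss of efficiency anticipated in [1] is proved, with the exact exponent at which the scale collapses (Theorem 3).
- The maximum bias curve is extended to proportional dimension (Theorem 4).

### A. Related work

- Maronna and Yohai [5] documented the scale bias for large $p/n$ and proposed approximate corrections. Smucler [6] treats $p/n\to0$. Maximum bias curves for fixed $p$ are given in [7], [8], whose comparison argument we adapt.
- Exact proportional asymptotics are known for convex losses [9]–[11]. Results for non-convex losses [12], [13] need a replica-symmetric or simple landscape. Remark 2 shows that the replica-symmetric bound is vacuous for estimators with 50% breakdown once $p/n>0.072$.
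- For one-dimensional projections of a Gaussian cloud, Montanari and Zhou [14], [15] proved outer and inner bounds on the attainable laws and conjectured their support function. Their formula is the zero-error case of (3) below. Related predictions for the spherical perceptron appear in [16].
- To our recollection, the zero-error case of the free energy formula in Proposition 2 was announced in a 2026 OpenAI preprint on the spherical perceptron, also using Mourrat's method. We could not consult it and claim no priority for that case. No result from it is assumed.

Our upper bound on the free energy uses Mourrat's contact-point method [17]. The lower bound follows the scheme of Aizenman, Sims and Starr [18], but handles the change of dimension by slicing the sphere with a random hyperplane. Both rest on Panchenko's ultrametricity theorem [19], [20].

### B. Organization

Sections II–IV give the notation, the model and the estimators. Section V states the exact asymptotics, and Section VI treats contamination. Section VII concludes. All proofs are in the Supplemental Material.

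## II. Notation

The variable $g$ is standard normal, $\Delta_z$ is the point mass at $z$, and $h_2(a)=-a\log a-(1-a)\log(1-a)$. Let $\mathcal P$ be the compact space of laws on $[-\infty,\infty]$, with a metric for weak convergence and the associated Hausdorff distance $d_H$. Let $\mathcal L$ be the space of Lipschitz functions on $\mathbb R$ with finite limits at $\pm\infty$.

## III. Data Model

We observe $n$ i.i.d. pairs

$$y_i=\mathbf x_i^T\boldsymbol\beta_0+u_i,\qquad \mathbf x_i\sim N(0,\Sigma),\quad u_i\sim F,\tag{1}$$

where $u_i$ is independent of $\mathbf x_i$, $\Sigma$ is nonsingular, $F$ is any fixed law on $\mathbb R$, and $p/n\to\kappa\in(0,\infty)$. Let $\mu_{\mathbf b}$ be the empirical law of the residuals $y_i-\mathbf x_i^T\mathbf b$, and let $\|\mathbf v\|_\Sigma^2=\mathbf v^T\Sigma\mathbf v$. The laws attainable at error $t$ form the random set

$$\mathcal R_n(t)=\{\mu_{\mathbf b}:\|\mathbf b-\boldsymbol\beta_0\|_\Sigma=t\}.$$

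## IV. The Estimators and the Limiting Functional

### A. Definition

We use the conditions on the $\rho$-functions from [1].

*Assumption 1:* For $j=0,1$, the function $\rho_j$ is even and continuously differentiable, vanishes at $0$, increases strictly on $[0,c_j]$, and equals $1$ on $[c_j,\infty]$.

*Assumption 2:* $2\rho_1(r)-r\rho_1'(r)\ge0$.

For $\delta\in(0,1)$, define

$$s(\mu)=\inf\Big\{s>0:\int\rho_0(r/s)\,d\mu\le\delta\Big\},\qquad \tau^2(\mu)=s^2(\mu)\int\rho_1\big(r/s(\mu)\big)\,d\mu.\tag{2}$$

The $S$-estimator minimizes $s(\mu_{\mathbf b})$, with minimum $\hat s$. The $\tau$-estimator minimizes $\tau(\mu_{\mathbf b})$. The $MM$-estimator, for which we require $\rho_1\le\rho_0$, minimizes $\int\rho_1(r/\hat s)\,d\mu_{\mathbf b}$. All minima are global. The symbol $\vartheta$ stands for either $s$ or $\tau$.

### B. The limiting functional

Fix $t\ge0$. For $\gamma,v\ge0$ and $c>0$, put

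$$T_{\gamma,v}f(x)=\frac1\gamma\log\mathbb E\,e^{\gamma f(x+t\sqrt v\,g)},\qquad f^c(x)=\sup_w\Big\{f(x+tw)-\frac{w^2}{2c}\Big\},$$

with $T_{0,v}f(x)=\mathbb Ef(x+t\sqrt v\,g)$. Let $\gamma(\cdot)$ be a step function on $[0,1)$ with values $0\le\gamma_1\le\dots\le\gamma_k$ on consecutive intervals of lengths $v_1,\dots,v_k$. Set $\lambda(v)=c+\int_v^1\gamma$ and

$$G_t(f)=\inf_{\gamma(\cdot),\,c}\Big\{\mathbb E\big[T_{\gamma_1,v_1}\cdots T_{\gamma_k,v_k}f^c\big](u)+\frac\kappa2\int_0^1\frac{dv}{\lambda(v)}\Big\},\qquad u\sim F.\tag{3}$$

The *residual body* at error $t$ is the compact convex set

$$\mathcal K_t=\Big\{\mu\in\mathcal P:\int f\,d\mu\le G_t(f)\ \text{ for all }f\in\mathcal L\Big\}.$$

## V. Exact Scale and Efficiency

*Theorem 1:* Under (1), for every $R<\infty$,

$$\sup_{0\le t\le R}d_H\big(\mathcal R_n(t),\mathcal K_t\big)\xrightarrow{a.s.}0.$$

Moreover, $G_t(f)=\max_{\mu\in\mathcal K_t}\int f\,d\mu$ for $f\in\mathcal L$, the map $t\mapsto\mathcal K_t$ is continuous, and the laws in $\mathcal K_t$ have no mass at $\pm\infty$.

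*Proof:* See Sections S.I–S.III.

The next result constructs members of $\mathcal K_t$. It relaxes the martingale constraints of [15].

*Proposition 1:* On a filtered space, let $u\sim F$ be known at time $0$, let $B$ be a Brownian motion, and let $\xi$ be a square-integrable martingale. Put $e(v)=\mathbb E\xi_v^2$. If

$$\frac{e(0)}{\lambda(0)}+\int_{(0,1]}\frac{de}{\lambda}\le\kappa\int_0^1\frac{dv}{\lambda}\tag{4}$$

for every positive, concave, nonincreasing $\lambda$ on $[0,1]$, then the law of $u+t(B_1+\xi_1)$ belongs to $\mathcal K_t$.

*Proof:* See Section S.IV.

*Theorem 2:* Suppose that Assumptions 1 and 2 hold, $F(\{0\})=0$ and $\kappa<1-\delta$. Then

$$\min_{\mathbf b}\vartheta(\mu_{\mathbf b})\xrightarrow{a.s.}\vartheta_*:=\min_{t\ge0}\ \min_{\mu\in\mathcal K_t}\vartheta(\mu)>0.\tag{5}$$

Almost surely, the error $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\Sigma$ of the corresponding estimator is bounded, and every limit point of $(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\Sigma,\mu_{\hat{\boldsymbol\beta}})$ is a minimizer in (5). The error of the $MM$-estimator is also bounded, and its limit points maximize $t\mapsto G_t(-\rho_1(\cdot/s_*))$.

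*Proof:* See Section S.V.

*Remark 1:* The asymptotic bias of the $S$-scale is $s_*-s(F)$, where $s_*$ is the least $s$ such that $G_t(-\rho_0(\cdot/s))\ge-\delta$ for some $t$. Suppose that the optimal radius $t_*$ is unique and that ties are broken equivariantly. Then $\Sigma^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)$ is spherically symmetric, so for deterministic $\mathbf a\ne0$,

$$\sqrt n\,\mathbf a^T(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)\big/\sqrt{\mathbf a^T\Sigma^{-1}\mathbf a}\ \xrightarrow{d}\ N(0,t_*^2/\kappa).$$

Under standard normal errors, the efficiency relative to least squares is $\kappa/((1-\kappa)t_*^2)$.

*Remark 2:* Restricting (3) to $\gamma\equiv0$ gives the replica-symmetric, or Gordon, bound. It replaces $\mathcal K_t$ by the quadratic Wasserstein ball of radius $t\sqrt\kappa$ around the law of $u+tg$; compare [14]. Take $F=N(0,1)$, choose $z$ with $\mathbb P(|g|>z)=\delta$, and put $\kappa_\delta=\mathbb E[g^2;|g|\le z]$. Moving the central mass $1-\delta$ to zero costs $(1+t^2)\kappa_\delta$. For $\kappa>\kappa_\delta$ and large $t$, the ball therefore contains a law of scale zero, whereas $s_*>0$. Here $\kappa_{1/2}\approx0.0713$ and $\kappa_{1/4}\approx0.276$.

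*Theorem 3:* Let $F=N(0,1)$, and fix $\delta,\rho_0,\rho_1$ under Assumptions 1 and 2. Then

$$\lim_{\kappa\uparrow1-\delta}(1-\delta-\kappa)\log\vartheta_*=-h_2(\delta).$$

For every $R$ and all $\kappa<1-\delta$ close enough to $1-\delta$, the $S$-, $MM$- and $\tau$-estimators satisfy $\liminf_n\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\Sigma\ge R$ almost surely.

*Proof:* See Section S.VI.

*Remark 3:* The squared error of least squares tends to $\kappa/(1-\kappa)\le1/\delta$. Thus the normal efficiency tends to zero for every fixed $c_1$. For $\delta=1/2$, the limiting scale is $2^{-(1+o(1))/(1/2-\kappa)}$.

## VI. Robustness

An adversary inspects the sample and adds $m$ arbitrary pairs $(y,\mathbf x)$, with $m/(n+m)\to\varepsilon$. Let $\mathcal B_n$ be the supremum of $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\Sigma$ over all such additions and all minimizers of $\vartheta$. Define

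$$\vartheta^0_\varepsilon(t)=\min_{\mu\in\mathcal K_t}\vartheta\big((1-\varepsilon)\mu+\varepsilon\Delta_0\big),\qquad \vartheta^\infty_\varepsilon=\min_{t\ge0}\min_{\mu\in\mathcal K_t}\vartheta\big((1-\varepsilon)\mu+\varepsilon\Delta_\infty\big),$$

$$\mathcal B(\varepsilon)=\max\{t:\vartheta^0_\varepsilon(t)\le\vartheta^\infty_\varepsilon\}.$$

*Theorem 4:* Under the conditions of Theorem 2, let $0<\varepsilon<\min\{\delta,\,1-\delta/(1-\kappa)\}$. On this range $\mathcal B$ is finite and nondecreasing, and almost surely

$$\mathcal B(\varepsilon-)\le\liminf_n\mathcal B_n\le\limsup_n\mathcal B_n\le\mathcal B(\varepsilon).$$

In particular, $\mathcal B_n\to\mathcal B(\varepsilon)$ for all but countably many $\varepsilon$.

*Proof:* See Section S.V.

*Remark 4:* Theorem 4 needs no uniqueness assumption. The quantity $\mathcal B(\varepsilon)$ includes both sampling error and contamination bias, which have the same order in this regime.

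## VII. Conclusion

One family of convex sets determines the scale bias, efficiency and maximum bias of high-breakdown regression in proportional dimension. With $p$ equal to the number of active predictors, the results describe the oracle benchmark of the adaptive $\tau$-Lasso.

The proofs use rotation invariance, so they do not cover the $\ell_1$ penalty or non-Gaussian predictors. We have not proved that the optimal radius in Theorem 2 is always unique.

# Supplemental Material

A linear change of coordinates gives $\Sigma=I$. Write $\mathbf b=\boldsymbol\beta_0-t\sigma$, so that the residuals are $u_i+t\mathbf x_i^T\sigma$ with $\sigma$ on the unit sphere. Let $\nu_p$ be the uniform law on that sphere. Almost surely, the design matrix satisfies $\|\mathbf X\|_{\rm op}\le C\sqrt n$ for large $n$. Auxiliary symbols are local to each section.

## S.I. Preliminaries

A *step law* $\zeta$ has atoms $0\le q_0\le\dots\le q_k\le1$ of masses $m_{l+1}-m_l$, where $0=m_0<\dots<m_{k+1}=1$. For $f\in\mathcal L$, put

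$$V_f(\zeta)=\mathbb E\big[T_{0,q_0}T_{m_1,q_1-q_0}\cdots T_{m_k,q_k-q_{k-1}}T_{1,1-q_k}f\big](u).$$

For any law $\zeta$ on $[0,1]$, let $Q_\zeta(m)$ be the integral of its quantile function over $[m,1]$, and put

$$D(v)=\int_v^1\zeta([0,w])\,dw,\qquad J(\zeta)=\frac12\int_0^1\Big(\frac1{D(v)}-\frac1{1-v}\Big)dv\in[0,\infty].$$

Given a random probability measure on the sphere, $\langle\cdot\rangle$ denotes the average over independent draws $\sigma^1,\sigma^2,\dots$ from it. Their overlaps are $R_{ll'}=\sigma^l\cdot\sigma^{l'}$. We use two published facts.

**(C1) Ruelle cascades** [20, Sec. 2.3 and Ch. 4]. Let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the cascade weights with parameters $m_1,\dots,m_k$. Let $X_\alpha$ be a fixed function of independent marks on the path to leaf $\alpha$, identically distributed at each level, with $\mathbb Ee^{|X_\alpha|}<\infty$. Then

$$\mathbb E\log\sum_\alpha v_\alpha e^{X_\alpha}=X_0,$$

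where $X_k=X$ and $X_{l-1}=m_l^{-1}\log\mathbb E_le^{m_lX_l}$ integrates out level $l$. The variance of this logarithm is bounded in terms of $(m_l)$ alone. Two leaves drawn with weights proportional to $v_\alpha e^{X_\alpha}$ have common depth $\alpha^1\wedge\alpha^2\ge l$ with probability $1-m_l$.

**(C2) Ghirlanda–Guerra identities** [19], [20, Thms. 2.13–2.17]. Call a sequence of random measures *regular* if its overlap arrays converge in law and

$$r\,\mathbb E\langle\phi R_{1,r+1}^j\rangle-\mathbb E\langle\phi\rangle\,\mathbb E\langle R_{12}^j\rangle-\sum_{l=2}^r\mathbb E\langle\phi R_{1l}^j\rangle\to0$$

for all $j\ge1$, $r\ge2$ and continuous functions $\phi$ of the overlaps of the first $r$ draws. The limiting law $\zeta$ of $R_{12}$ is then carried by $[0,1]$. The law of the limiting off-diagonal array is determined by $\zeta$ and is continuous in $\zeta$. For a step law, it is the law of $(q_{\alpha^l\wedge\alpha^{l'}})$ under the cascade.

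*Lemma 1:* The functional $V_f$ extends continuously to all laws on $[0,1]$, and:

(a) Along a regular sequence with limit $\zeta$, for $d$ fresh observations,

$$\mathbb E\log\Big\langle\exp\sum_{i\le d}f(u_i+t\mathbf x_i^T\sigma)\Big\rangle\to d\,V_f(\zeta).$$

(b) If $Q_{\zeta'}\ge Q_\zeta$ on $[0,1]$, then $V_f(\zeta')\le V_f(\zeta)$.

*Proof:* The bracket lies in a fixed compact subset of $(0,\infty)$, where $\log$ is a uniform limit of polynomials. Each moment of the bracket is the expectation of a continuous function of finitely many overlaps. By (C2), the limit exists and is continuous in $\zeta$. For a step law it can be computed on the cascade, with a further Gaussian of variance $1-q_k$ averaged inside the bracket to restore $R_{ll}=1$. By (C1) it equals $dV_f(\zeta)$.

For (b), approximate $f$ uniformly by smooth functions, and average both quantile functions over a common fine partition. This reduces the claim to step laws with the same $m_l$. Let $\Phi_l=T_{m_{l+1},q_{l+1}-q_l}\cdots T_{1,1-q_k}f$. Differentiating the recursion gives

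$$\partial V_f/\partial q_l=-\tfrac{t^2}2(m_{l+1}-m_l)\,d_l,\qquad d_l=\widetilde{\mathbb E}(\Phi_l')^2,$$

where $\widetilde{\mathbb E}$ refers to the chain whose $l$th Gaussian step is tilted by $e^{m_l\Phi_l}$. Along this chain $\Phi_l'$ is a martingale, so $0=:d_{-1}\le d_0\le\dots\le d_k$. The derivative of $V_f$ along the segment from $(q_l)$ to $(q_l')$ is therefore

$$-\tfrac{t^2}2\sum_l(d_l-d_{l-1})\big(Q_{\zeta'}(m_l)-Q_\zeta(m_l)\big)\le0.\qquad\blacksquare$$

Regular sequences are produced by the usual perturbation. For large $N$, put $c_N=N^{2/5}$ and $e_N=N^{-1/10}$. Let $g_j$ be independent centered Gaussian fields with covariances $(\sigma\cdot\sigma')^j$, and add

$$H^y(\sigma)=c_N\sum_{j\ge1}2^{-j}y_jg_j(\sigma),\qquad y\in[0,3]^{\mathbb N},$$

to the exponent of a partition function $Z$. This changes $\mathbb E\log Z$ by $O(c_N^2)=o(N)$. Let $\varphi_j$ denote $\mathbb E\log Z$ as a function of $y_j$. It is convex, and Gaussian integration by parts gives

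$$0\le\varphi_j'\le2\cdot4^{-j}c_N^2y_j.\tag{S1}$$

For $y\in[1,2]^{\mathbb N}$, define

$$U_j=c_N^{-2}\Big[\varphi_j''(y_j)+\frac{\varphi_j(y_j+e_N)+\varphi_j(y_j-e_N)-2\varphi_j(y_j)}{e_N^2}\Big].$$

*Lemma 2:* Suppose that $\operatorname{Var}\log Z\le CN$ uniformly in $y$. Any sequence of Gibbs measures along which $e_NU_j\to0$ for each $j$ has a regular subsequence.

*Proof:* We have $\varphi_j''=4^{-j}c_N^2\,\mathbb E\langle(g_j-\langle g_j\rangle)^2\rangle$. The derivative $2^{-j}c_N\langle g_j\rangle$ of the convex function $\log Z$ lies between its two difference quotients of step $e_N$. Hence

$$2^{-j}c_N^{-1}\,\mathbb E\big\langle|g_j-\mathbb E\langle g_j\rangle|\big\rangle\le\frac{\sqrt{U_j}}{c_N}+e_NU_j+\frac{C\sqrt N}{e_Nc_N^2}\to0.$$

Gaussian integration by parts in $\mathbb E\langle\phi g_j\rangle-\mathbb E\langle\phi\rangle\mathbb E\langle g_j\rangle$ now gives the identities in (C2). Compactness gives a convergent subsequence. $\blacksquare$

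## S.II. The Free Energy

*Proposition 2:* For $f\in\mathcal L$, let $H(\sigma)=\sum_{i\le n}f(u_i+t\mathbf x_i^T\sigma)$. Then

$$\frac1n\log\int e^{H}d\nu_p\xrightarrow{a.s.}P(f):=\inf_\zeta\{V_f(\zeta)+\kappa J(\zeta)\}.$$

Rounding $\zeta$ down to a fine grid in $[0,1)$ does not increase $J$ and changes $V_f$ arbitrarily little. The infimum may thus be restricted to step laws with $q_k<1$.

By bounded differences, it suffices to prove convergence of expectations. At a cost $o(p)$, we replace $n$ by a Poisson variable of mean $p/\kappa$. Steps 1 and 2 prove the upper bound. Steps 3 and 4 prove the lower bound.

### A. Step 1: An enriched model without observations

Fix a step law $\zeta$ with $q_k<1$, and write $Q_l=Q_\zeta(m_l)$. Attach independent $N(0,I_p)$ vectors $z$ to the nodes of the cascade, including the root. For $h\in[0,\infty)^{k+1}$, put $Y_\alpha=\sum_{l=0}^k\sqrt{h_l}\,z_{\alpha|l}$. With $H$ built from $\mathrm{Poisson}(ps)$ observations, define

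$$F_p(s,h,y)=\frac1p\,\mathbb E\log\sum_\alpha v_\alpha\int e^{H+H^y+\sqrt p\,Y_\alpha\cdot\sigma}d\nu_p-\frac12\sum_lh_l.$$

We claim that, uniformly for bounded $h$,

$$F_p(0,h,0)\le J(\zeta)-\frac12\sum_lh_lQ_l+o(1).\tag{S2}$$

The spherical average of $e^{Y\cdot x}$ increases with the radius. Comparison with $x\sim N(0,I/b)$ gives, for each $b>0$,

$$\log\int e^{\sqrt p\,Y\cdot\sigma}d\nu_p\le\frac{|Y|^2}{2b}-\log\mathbb P(\chi_p^2\ge bp)\le\frac{|Y|^2}{2b}+\frac p2(b-1-\log b)+o(p).$$

Put $D_l=D(q_l)$, $b_0=1/D_0$, $b_l=b_{l-1}+m_lh_l$ and $b=b_k$. The recursion in (C1) is monotone, and on this quadratic it gives

$$2F_p(0,h,0)\le\frac{h_0}{b_0}+\sum_{l=1}^k\frac1{m_l}\log\frac{b_l}{b_{l-1}}+b_k-1-\log b_k-\sum_lh_l+o(1).\tag{S3}$$

We also have $D_k=1-q_k$, $D_{l-1}-D_l=m_l(q_l-q_{l-1})$, $1-Q_l=D_l+m_lq_l$, and

$$2J(\zeta)=\frac{q_0}{D_0}+\sum_{l=1}^k\frac1{m_l}\log\frac{D_{l-1}}{D_l}+\log D_k.$$

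With $w_l=b_lD_l$, so that $w_0=1$, these relations give

$$\sum_lh_l(1-Q_l)=h_0D_0+\sum_{l=1}^k\frac{w_l-w_{l-1}}{m_l}+b_kq_k-b_0q_0.$$

Consequently, $2J(\zeta)-\sum_lh_lQ_l$ exceeds the main term of (S3) by

$$\sum_{l=1}^k\Big(\frac1{m_l}-\frac1{m_{l+1}}\Big)(w_l-1-\log w_l)\ge0.$$

This proves (S2) pointwise. Uniformity follows because Gaussian integration by parts gives

$$\partial_{h_l}F_p=-\tfrac12\,\mathbb E\langle R_{12}\mathbf 1\{\alpha^1\wedge\alpha^2\ge l\}\rangle\in[-\tfrac12,\tfrac12].\tag{S4}$$

### B. Step 2: The contact point

Suppose that, for some $\eta>0$ and infinitely many $p$,

$$F_p(1/\kappa,0,0)\ge(V_f(\zeta)+\eta)/\kappa+J(\zeta)+\eta.$$

Take $N=p$. On the compact set $[0,1/\kappa]\times[0,K]^{k+1}\times[1,2]^{\mathbb N}$, maximize

$$\Psi=F_p(s,h,y)-s(V_f(\zeta)+\eta)-J(\zeta)+\frac12\sum_lh_lQ_l-\frac{4c_N^2}p\sum_j2^{-j}(y_j-\tfrac32)^2.$$

The maximum is at least $\eta-o(1)$. By (S2), the maximizer has $s>0$.

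Apply (S2) also to $\zeta$ shifted by some $a\in(0,1-q_k)$, and use the boundedness of $f$. This gives

$$\Psi\le C-\tfrac a2(1-m_k)\sum_lh_l+o(1),$$

with $C$ independent of $K$. For a large fixed $K$, the maximizer therefore has every $h_l<K$.

By (S1), the maximizer has $|y_j-3/2|\le1/4$. Maximality in $y_j$ bounds both the second derivative and the second difference of $\varphi_j$ by those of the quadratic penalty. Thus $U_j\le C$.

The variance condition of Lemma 2 also holds. Condition on the observations, the $g_j$ and the root vector. The conditional variance of $\log Z$ is bounded by (C1). The conditional mean changes by at most $\|f\|_\infty$ when an observation is added. It is $O(\sqrt p)$-Lipschitz in the root vector and in the standard Gaussian coefficients of the $g_j$. The Poisson and Gaussian Poincaré inequalities give variance $O(p)$.

Pass to a regular subsequence, with limit $\zeta'$. Since $\partial_s\Psi\ge0$ and $\partial_sF_p=\mathbb E\log\langle e^{f(u+t\mathbf x^T\sigma)}\rangle$, Lemma 1(a) gives

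$$V_f(\zeta')\ge V_f(\zeta)+\eta.\tag{S5}$$

Since $\partial_{h_l}\Psi\le0$, (S4) gives $\mathbb E\langle R_{12}\mathbf 1\{\alpha^1\wedge\alpha^2\ge l\}\rangle\ge Q_l$. The event in this expression has probability $1-m_l$ by (C1). The integral of a variable over such an event is at most the integral of its quantile function over $[m_l,1]$. Hence $Q_{\zeta'}(m_l)\ge Q_\zeta(m_l)$.

Now $Q_{\zeta'}$ is concave, $Q_\zeta$ is linear between the $m_l$, and both vanish at $1$. Thus $Q_{\zeta'}\ge Q_\zeta$, and Lemma 1(b) contradicts (S5). This proves the upper bound.

### C. Step 3: Removing a predictor

Consider a regular sequence with limit $\zeta$ and $p\to\infty$, whose measures have positive continuous densities with respect to $\nu_p$. For an independent $\mathbf x\sim N(0,I_p)$, let $W(\mathbf x)$ be the average of this density over the unit sphere of $\mathbf x^\perp$. Since $\mathbb E_{\mathbf x}W=1$, we have $-\mathbb E\log W\ge0$. We claim that

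$$\liminf\,(-\mathbb E\log W)\ge J(\zeta).\tag{S6}$$

Let $d_p\sim\sqrt{p/2\pi}$ be the density at zero of one coordinate under $\nu_p$. Then

$$\frac{d_pW(\mathbf x)}{|\mathbf x|}=\lim_{r\downarrow0}\frac{\langle\mathbf 1\{|\mathbf x^T\sigma|\le r\}\rangle}{2r}.$$

Fix $a\in(0,1)$ and write $\mathbf x=\sqrt{1-a}\,\mathbf x'+\sqrt a\,\mathbf x''$, with independent standard Gaussian vectors. Apply Jensen's inequality and Fatou's lemma in $\mathbf x''$. Since $\mathbb E\log(\sqrt{2\pi}\,d_p/|\mathbf x|)\to0$, we obtain

$$\mathbb E\log W\le\mathbb E\log\langle e^{f_a(\mathbf x'\cdot\sigma)}\rangle+o(1),\qquad f_a(z)=-\frac12\log a-\frac{z^2}{2b},\quad b=\frac a{1-a}.$$

Replacing $f_a$ by $f_a\vee(-K)$ changes the expectation on the right by at most $\mathbb E\log(1+e^{-K-f_a(g)})$, again by Jensen's inequality. This bound tends to zero as $K\to\infty$. It does not depend on the measure, and it also holds for cascades. Lemma 1(a), with $u=0$ and $t=1$, therefore applies to $f_a$.

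For these values of $u$ and $t$, and any $A>0$,

$$T_{m,v}\Big(-\frac{z^2}{2A}\Big)=-\frac{z^2}{2(A+mv)}-\frac12\int_0^v\frac{dw}{A+mw}.$$

It follows for step laws, and then for all laws by continuity, that

$$-V_{f_a}(\zeta)=\frac12\int_0^1\Big(\frac1{b+D(v)}-\frac1{b+1-v}\Big)dv.$$

This increases to $J(\zeta)$ as $a\downarrow0$, which proves (S6).

### D. Step 4: Telescoping

Fix $N$. For $p\le N$, let $A_p(y)=\mathbb E\log\int e^{H+H^y}d\nu_p$, with $\mathrm{Poisson}(p/\kappa)$ observations and the same $c_N$ for every $p$. Let $\langle\cdot\rangle$ refer to the system in dimension $p$ with $\mathrm{Poisson}((p-1)/\kappa)$ observations.

By rotation invariance, the restriction of this system to an independent hyperplane has exactly the law of the system defining $A_{p-1}$. Hence, with $d\sim\mathrm{Poisson}(1/\kappa)$ fresh observations,

$$A_p-A_{p-1}=\mathbb E\log\Big\langle\exp\sum_{i\le d}f(u_i+t\mathbf x_i^T\sigma)\Big\rangle-\mathbb E\log W.\tag{S7}$$

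Choose $p$ uniformly in $(\sqrt N,N]$ and $y$ uniformly in $[1,2]^{\mathbb N}$. The increments (S7) are bounded below by $-\|f\|_\infty/\kappa$, and their mean is $A_N(0)/N+o(1)$.

By (S1), the mean of $\sum_j2^{-j}U_j$ is bounded. This sum is thus at most $e_N^{-1/2}$ with probability $1-o(1)$. We can select $(p,y)$ with this property and with increment at most $A_N(0)/N+o(1)$. The variance condition of Lemma 2 holds as in Step 2.

Take a subsequence realizing $\liminf A_N(0)/N$, and then a regular subsequence with limit $\zeta$. Lemma 1(a), dominated convergence in $d$, and (S6) give

$$\liminf A_N(0)/N\ge V_f(\zeta)/\kappa+J(\zeta).$$

This is the lower bound. $\blacksquare$

## S.III. Proof of Theorem 1

The case $t=0$ is the law of large numbers, so fix $t>0$. We identify the support function, show that $P$ is differentiable, and deduce that the limit set is convex. Since $\mathcal L$ is separable in the supremum norm, Proposition 2 holds almost surely for all $f$ at once.

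### A. Step 1: The support function

The function $H/n$ is $C$-Lipschitz in $\sigma$, and a cap of radius $r\le1$ has measure at least $(r/3)^p$. Therefore, for $\theta>0$,

$$0\le\max_\sigma\frac Hn-\frac1{n\theta}\log\int e^{\theta H}d\nu_p\le Cr+\frac{p\log(3/r)}{n\theta}.$$

It follows that $\max_\sigma H/n\to\lim_{\theta\to\infty}P(\theta f)/\theta$. We show that this limit is $G_t(f)$.

For a step law, put $\gamma(v)=\theta\zeta([0,v])$. Then $V_{\theta f}(\zeta)/\theta$ is the first term of (3) with $f$ in place of $f^c$, and

$$\frac{J(\zeta)}\theta=\frac12\int_0^1\Big(\frac1{\int_v^1\gamma}-\frac1{\theta(1-v)}\Big)dv.$$

For $c\in(0,1)$ we have $f^c\le f+Cc$. Discarding the nonnegative integrand on $(1-c^2,1)$ gives

$$\frac{J(\zeta)}\theta\ge\frac12\int_0^1\frac{dv}\lambda-\frac c2-\frac{\log(1/c)}\theta.$$

These bounds are uniform in $\zeta$. Letting $\theta\to\infty$ and then $c\to0$ gives $\lim P(\theta f)/\theta\ge G_t(f)$.

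Conversely, given $(\gamma,c)$ and large $\theta$, let $\zeta([0,v])$ equal $\gamma(v)/\theta$ for $v<1-c/\theta$ and $1$ afterwards. Laplace's method gives $T_{\theta,c/\theta}f\to f^c$ uniformly. Also $\limsup J(\zeta)/\theta\le\frac12\int dv/\lambda$. This proves the reverse inequality.

### B. Step 2: Differentiability

Fix $f_1,\dots,f_d\in\mathcal L$, and put

$$\Lambda(\theta)=P\Big(\sum_j\theta_jf_j\Big),\qquad \pi_d(\mu)=\Big(\int f_j\,d\mu\Big)_{j\le d}.$$

As a limit of normalized log-partition functions, $\Lambda$ is convex. For each step law, the Hessian of $\theta\mapsto V_{\sum\theta_jf_j}(\zeta)$ is an expected Gibbs covariance matrix, by the cascade representation. Its norm is at most $\sum_j\|f_j\|_\infty^2$, uniformly in $\zeta$. Hence $\Lambda-C|\theta|^2$ is an infimum of concave functions and is concave. A convex function with this property is differentiable.

By Chernoff's bound, $\pi_d(\mu_{\mathbf b})$ then concentrates at $\nabla\Lambda(\theta)$ under the Gibbs measure with parameter $\theta$. In particular, the distance from $\nabla\Lambda(\theta)$ to $\pi_d(\mathcal R_n(t))$ tends to zero.

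### C. Step 3: Convexity

Let $\mathcal R$ be a subsequential Hausdorff limit of $\mathcal R_n(t)$. By Step 1, its support function is $G_t$. Thus $\pi_d(\mathcal R)$ lies in the closed convex set $K$ with support function $\theta\mapsto\lim_{a\to\infty}\Lambda(a\theta)/a$.

By [21, Thms. 13.3, 23.4, 23.5], $K$ is the closure of the domain of the conjugate $\Lambda^*$, and the range of $\nabla\Lambda$ is dense in it. Step 2 gives $\pi_d(\mathcal R)=K$.

Apply this for every $d$ to a dense sequence $(f_j)$. Since $\mathcal R$ is compact and all these projections are convex, $\mathcal R$ is convex. By separation, $\mathcal R=\mathcal K_t$.

Finally, $\|\mathbf X\|_{\rm op}\le C\sqrt n$ makes the maps $t\mapsto\mathcal R_n(t)$ equicontinuous. This gives local uniformity and continuity in $t$. The same bound makes the residual laws tight on $\mathbb R$. $\blacksquare$

## S.IV. Proof of Proposition 1

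Fix $f$ and $(\gamma,c)$. The corresponding $\lambda$ is positive, concave and nonincreasing. Define the martingale $M_v=\xi_0/\lambda(0)+\int_0^vd\xi/\lambda$. Integration by parts gives

$$\xi_1=\int_0^1\gamma M_v\,dv+cM_1,$$

and shows that the left side of (4) equals $\int_0^1\gamma\,\mathbb EM_v^2\,dv+c\,\mathbb EM_1^2$.

The recursion in (3) solves $\partial_v\Phi+\frac{t^2}2(\Phi''+\gamma\Phi'^2)=0$ with $\Phi(1,\cdot)=f^c$. Apply Itô's formula along $X_v=u+t(B_v+\int_0^v\gamma M)$:

$$\mathbb Ef^c(X_1)-\mathbb E\Phi(0,u)=\mathbb E\int_0^1\gamma\Big(tM\Phi'-\frac{t^2}2\Phi'^2\Big)dv\le\frac12\int_0^1\gamma\,\mathbb EM_v^2\,dv.$$

Also $f(X_1+tcM_1)\le f^c(X_1)+cM_1^2/2$. By (4), $\mathbb Ef(u+t(B_1+\xi_1))$ is at most the expression in braces in (3). Take the infimum. $\blacksquare$

## S.V. Proofs of Theorems 2 and 4

### A. Step 1: No nearly exact fits

*Lemma 3:* Let $F(\{0\})=0$ and $\kappa<\kappa'<1$. There is $a>0$ such that, almost surely for large $n$, every $\mathbf b$ has fewer than $\kappa'n$ residuals of absolute value at most $a(1+t)$, where $t=\|\mathbf b-\boldsymbol\beta_0\|$.

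*Proof:* Put $\eta=(\kappa'-\kappa)/4$. For every $\mathbf w$, at most $\eta n$ indices have $|\mathbf x_i^T\mathbf w|>C|\mathbf w|/\sqrt\eta$. Since $F(\{0\})=0$, this proves the claim for $t\le t_0$, provided that $t_0$ and $a$ are small.

For $t>t_0$, divide the residuals by $t$. Take an $a$-net of the pairs $(1/t,\sigma)$, of size at most $(C/a)^{p+1}$, and choose $K$ with $\mathbb P(|u|>K)<\eta$. Pass to the nearest net point $(w,\sigma)$. Discard the indices with $|u_i|>K$ and the at most $\eta n$ indices where $\mathbf x_i^T\sigma$ moves by more than $Ca/\sqrt\eta$. A violation then leaves at least $(\kappa+2\eta)n$ indices with $|wu_i+\mathbf x_i^T\sigma|\le C'a$.

Given the errors, these events are independent and each has probability at most $C'a$. The union bound

$$(C/a)^{p+1}\,2^n\,(C'a)^{(\kappa+2\eta)n}$$

is summable for small $a$. $\blacksquare$

### B. Step 2: Properties of the scales

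Both scales are monotone in the stochastic order of $|r|$. For $\tau$, this follows from Assumption 2, which makes $s^2\rho_1(r/s)$ nondecreasing in $s$.

They are continuous at any $\mu$ with $\mu(\{0\})<1-\delta$ and $\mu(\{\pm\infty\})<\delta$. Indeed, $\int\rho_0(r/s)\,d\mu=\delta$ then has a root. Two roots would force the integral to equal $1-\mu(\{0\})>\delta$, so the root is unique.

At such laws, $c\,s\le\tau\le s$ for a constant $c>0$ depending only on $\delta,\rho_0,\rho_1$. The lower bound holds because mass at least $\delta/2$ has $\rho_0(r/s)\ge\delta/2$.

Let $\varepsilon=0$, or let $\varepsilon$ be as in Theorem 4. Choose $\kappa'>\kappa$ with $(1-\varepsilon)(1-\kappa')>\delta$. Lemma 3 shows that the objective is at least $a'(1+t)$ for some $a'>0$, whatever points are added. It is bounded at $\boldsymbol\beta_0$ because $\varepsilon<\delta$. Thus all minimizers lie in a fixed ball.

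By Theorem 1, each $\mu\in\mathcal K_t$ puts mass at most $\kappa'$ on $(-a(1+t),a(1+t))$. Hence $\vartheta$ is continuous at the mixtures in Section VI and obeys the same lower bound there. Theorem 1 now gives locally uniform convergence, in $t$, of the minima over spheres, with the added residuals placed at $0$ or at $\infty$.

### C. Step 3: Proof of Theorem 2

For $\varepsilon=0$, Step 2 proves (5) and the statement about limit points.

The $MM$ objective is at most $\delta$ at the $S$-estimator. By Lemma 3, it is at least $1-\kappa'>\delta$ outside a fixed ball. Since $\hat s\to s_*>0$, its minimum over the sphere of radius $t$ converges locally uniformly to $-G_t(-\rho_1(\cdot/s_*))$. The last assertion follows. $\blacksquare$

### D. Step 4: Proof of Theorem 4

Replacing the added residuals by $0$ cannot increase the objective, and replacing them by $\infty$ cannot decrease it. Every limit point $t$ of the error therefore satisfies $\vartheta^0_\varepsilon(t)\le\vartheta^\infty_\varepsilon$. This is the upper bound.

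Suppose that $t>0$ and $\vartheta^0_\varepsilon(t)<\vartheta^\infty_\varepsilon$. Let $\mathbf b^*$ minimize the objective on the sphere of radius $t$, with the added residuals set to zero. Put all added points at

$$\mathbf x=n(\mathbf b^*-\boldsymbol\beta_0)/t,\qquad y=\mathbf x^T\mathbf b^*.$$

The objective at $\mathbf b^*$ tends to $\vartheta^0_\varepsilon(t)$. On the ball of radius $t-\eta$, the added residuals are at least $n\eta$, so the objective there is at least $\vartheta^\infty_\varepsilon-o(1)$. Since $\eta>0$ is arbitrary, $\liminf\mathcal B_n\ge t$.

By (2) and Assumption 2, $\vartheta^0_\varepsilon(t)$ decreases strictly in $\varepsilon$, while $\vartheta^\infty_\varepsilon$ is nondecreasing. Thus $\mathcal B$ is nondecreasing, and $t=\mathcal B(\varepsilon')$ satisfies the strict inequality for every $\varepsilon'<\varepsilon$. This gives the lower bound. $\blacksquare$

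## S.VI. Proof of Theorem 3

Put $\omega=1-\delta-\kappa$ and $h=h_2(\delta)$. Since $c\,s_*\le\tau_*\le s_*$, it suffices to find the exponent of $s_*$. Step 1 constructs a law of small scale. Step 2 shows that it is essentially optimal and that it requires a large error.

### A. Step 1: A law of small scale

Let $a=1-\delta+\omega^2$ and $\omega'=a-\kappa$. Take $Z\sim\mathrm{Bernoulli}(a)$. Let $X$ be a Brownian bridge on $[0,1]$ if $Z=1$, and a Brownian motion if $Z=0$, independently of $u$. Work in the filtration generated by $u$ and $X$, and let $\pi_v$ be the conditional probability that $Z=1$.

Given $Z$, the drift of $X$ is the martingale $N_v=-ZX_v/(1-v)$, and $\mathbb EN_v^2=av/(1-v)$. Its projection $M_v=-\pi_vX_v/(1-v)$ is a martingale on $[0,1)$, and $B_v=X_v-\int_0^vM$ is a Brownian motion.

The filtering equation is $d\pi=-\pi(1-\pi)X\,dB/(1-v)$. Itô's formula for $h_2(\pi)$ gives

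$$I(v):=\int_0^v(\mathbb EN_w^2-\mathbb EM_w^2)\,dw=2h_2(a)-2\,\mathbb Eh_2(\pi_v).$$

This quantity is continuous in $a$ and positive for $v>0$. It increases to $2h_2(a)$ as $v\uparrow1$, since $\pi_v\to Z$. Consequently, for each small $\eta>0$ there is $v_0<1$ such that, for all small $\omega$,

$$I(1/2)\ge2\eta,\qquad I(v_0)\ge2h-2\eta.$$

Define $v_1$ by $-\log(1-v_1)=(2h-4\eta)/\omega'$. Take

$$t^2=4/\eta,\qquad \xi_v=-u/t+\int_0^{v\wedge v_1}(1-w)\,dM_w.$$

We verify (4). Integration by parts gives

$$Y(v):=\kappa\log\frac1{1-v}-\int_0^v(1-w)\,d\,\mathbb EM_w^2\ \ge\ I(v)-\omega'\log\frac1{1-v}.$$

For small $\omega$, it follows that $Y\ge-\omega'$ on $[0,1/2]$. Treating $v\le v_0$ and $v>v_0$ separately, we also get $Y\ge\eta$ on $[1/2,v_1]$.

For $\lambda$ as in (4), the function $k(v)=(1-v)/\lambda(v)$ is nonincreasing, and $k(1/2)\ge k(0)/2$. The right side of (4) minus the left side is at least

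$$\int_0^{v_1}k\,dY-\frac{k(0)}{t^2}\ \ge\ \eta\,k(1/2)-\omega'k(0)-\frac\eta4k(0)\ \ge0$$

once $\omega'\le\eta/4$. By Proposition 1, $\mathcal K_t$ contains the law of

$$r=u+t(B_1+\xi_1)=t\big[(1-\pi_{v_1})X_{v_1}+B_1-B_{v_1}\big].$$

We have $\mathbb E[|r|Z]\le2t\sqrt{1-v_1}$, and so

$$\mathbb E\rho_0(r/s)\le\delta-\omega^2+Ct\sqrt{1-v_1}/s.$$

Thus $s_*\le Ct\,\omega^{-2}e^{-(h-2\eta)/\omega'}$. Since $\eta$ is arbitrary,

$$\limsup_{\omega\downarrow0}\omega\log s_*\le-h.\tag{S8}$$

### B. Step 2: The converse and the error

Let $\ell=\lceil(1-\delta)n\rceil$, $d=\ell-p\sim\omega n$, and $z=e^{-A/\omega}$ for a fixed $A>0$. Call $\mathbf b$ a *close fit* if $\ell$ of its residuals are at most $z$ in absolute value. Below, $o(1)$ refers to $n\to\infty$ followed by $\omega\to0$.

There are $e^{n(h+o(1))}$ index sets $E$ of size $\ell$. Let $\mathbf b_E$ be the least-squares fit on $E$. Its residual sum of squares is $\chi_d^2$ and is independent of $(\mathbf X_E,\mathbf b_E)$. A close fit on $E$ forces this sum to be at most $nz^2$, which has probability at most

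$$(enz^2/d)^{d/2}=e^{-n(A+o(1))}.$$

If $A>h$ and $\omega$ is small, there is therefore almost surely no close fit for large $n$. Since $s(\mu_{\mathbf b})\le z/c_0$ implies a close fit, we get $\liminf\omega\log s_*\ge-h$. With (S8), this proves the first assertion.

Now fix $R$. A close fit $\mathbf b$ on $E$ satisfies $\|\mathbf X_E(\mathbf b-\mathbf b_E)\|\le z\sqrt n$. If also $\|\mathbf b-\boldsymbol\beta_0\|\le R$, then one of two events occurs.

- The least singular value of $\mathbf X_E$ is at most $z\sqrt n$. By [22, Prop. A.3], $\mathbb P(s_{\min}\le x)\le(ex\sqrt\ell/(d+1))^{d+1}$. This event thus has probability at most $e^{-n(A+o(1))}$.
- $\|\mathbf b_E-\boldsymbol\beta_0\|\le R+1$. The squared norm is distributed as a ratio $\chi_p^2/\chi_{d+1}^2$ of independent variables. For small $\omega$, Chernoff's bound gives probability at most $e^{-c_Rn}$, with $c_R>0$ independent of $\omega$.

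By the independence noted above, a close fit within distance $R$ has probability at most

$$\exp\{n(h-A-\min(A,c_R)+o(1))\}.$$

This is summable for a fixed $A<h$ close enough to $h$ and all small $\omega$.

Finally, each of the three estimators has $\ell$ residuals bounded by $C\hat s$. For the $S$-estimator this follows from (2). For the $\tau$-estimator it follows from $c\,s\le\tau\le s$. For the $MM$-estimator it holds because its objective is at most $\delta$. By (S8), all three are close fits for small $\omega$ and large $n$. Their errors therefore exceed $R$. $\blacksquare$
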